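\documentclass[11pt,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite,algorithm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\E}{\mathbb{E}}

\title{Sharp Noise and Interference Thresholds for Equilibrium Uniqueness in
Open-Loop Overlaid Network MIMO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an open-loop overlaid network MIMO system, each base station (BS) divides its
power between a stream for a private mobile station (MS) and a stream sent jointly
to the common MSs. Yu, Zhang and Lau proved that the resulting game has a unique
pure Nash equilibrium (NE), after deleting the inter-cell interference at the
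private MSs and approximating the average throughput. We restore the interference,
assuming that interfering cells use private codes of equal rate, and we remove the
approximation for square orthogonal space-time codes with unit-modulus symbols. We
then determine exactly which bounds on noise and interference guarantee a unique
NE in networks of all sizes. For example, let all code rates be equal and let no
private stream have a smaller weight than the common stream. Then a
noise-to-signal ratio of at most $\sigma$ and an interference-to-signal ratio of at
most $\epsilon$ at the private MSs guarantee uniqueness if and only if
$\epsilon=0$ or $\sigma(3+\epsilon)\le 1-\epsilon^2$. Outside this region there are
networks with arbitrarily many NEs, however small $\epsilon>0$ is. We also prove
that every NE resists deviations by coalitions. With equally weighted common MSs,
the NE is exactly max-min optimal when $\epsilon=0$, and for equal private code
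rates we bound its loss when $\epsilon>0$. A distributive algorithm reaches the NE
throughout the uniqueness region.
\end{abstract}

\section{Introduction}
Joint transmission from several base stations (BSs) protects mobile stations (MSs)
near the cell boundary from inter-cell interference (ICI). When the MSs move
quickly, the BSs cannot follow the fading, and they have to rely on space-time
codes \cite{Alamouti,Tarokh} and long-term statistics. For this situation Yu, Zhang
and Lau \cite{YZL} introduced an overlaying scheme. Every BS sends one code to its
own \emph{private MS}, and all BSs send a second code together to the \emph{common
MSs}. Each BS selects its power split so as to maximize the smallest weighted rate
in its coverage. The main theorem of \cite{YZL} states that this game has exactly
one pure Nash equilibrium (NE). The same paper computes the NE by bisection and
finds in simulations that it is close to the social optimum.

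Related superposition schemes have since been studied as optimization problems. Fu,
Chen and Sung \cite{Fu} and Yang \emph{et al.} \cite{Yang} minimize power under ICI
for fixed rate targets, using the standard interference functions of Yates
\cite{Yates}. A jointly transmitted layer appears in the sum-rate problem of
\cite{Ali} and the power minimization problem of \cite{Zhao}. A single network-wide
max-min objective under monotonic constraints is treated in \cite{Hong}. For other
power control games, uniqueness follows from weak interference \cite{Scutari} or
from standard best responses \cite{Chen}, and the equilibria of a small
waterfilling game are counted in \cite{Rose}. Two-sided scalability \cite{Sung}
gives a sufficient condition without monotonicity. For the game of \cite{YZL}, we
know of no result beyond the original theorem, which leaves three issues open.

\begin{itemize}
\item {\bf Interference at the Private MSs.} This interference is set to zero in
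\cite{YZL} because the scheduler makes it small. The uniqueness proof depends on
this step, since it needs each private rate to be a function of one variable. With
ICI, a BS may answer additional interference by raising or by lowering its private
power.
\item {\bf Throughput Approximation.} The payoffs in \cite{YZL} replace the average
of $\log(1+\mathrm{SINR})$ by its value at a ratio of average powers.
\item {\bf Efficiency of the Equilibrium.} The evidence for near optimality is
numerical.
\end{itemize}

We address these issues under the assumption that interfering cells use private
codes of equal rate. The results hold for the approximate throughput and, for
square orthogonal codes with unit-modulus symbols, for the exact one.
Theorem~\ref{thm:unique} gives a necessary and sufficient condition for bounds on
the noise and the ICI to guarantee a unique NE. The theorem of \cite{YZL} is the
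case of zero ICI and approximate throughput. With equal code rates and equal stream
weights, any signal-to-interference ratio (SIR) above $0$~dB is enough at high SNR,
whereas no finite SIR is enough if SNRs below $3$ (about $4.77$~dB) are admitted.
Theorem~\ref{thm:eff} shows that, for equally weighted common MSs, the NE of
\cite{YZL} is exactly optimal. For equal private code rates it also bounds the loss
caused by ICI. Theorem~\ref{thm:alg} extends the bisection algorithm to the whole
uniqueness region.

Our sufficiency proof combines the scalar parametrization of \cite{YZL} with the
scaling argument of \cite{Yates}. The new steps are to find the largest range in
which this combination works and to construct many NEs at every point outside it.

\subsection{Notations}
Vectors and matrices are set in boldface, and inequalities between vectors hold
entry by entry. Logarithms are natural. The words increasing and decreasing are
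used in the strict sense.

\section{System Model}
There are $K$ BSs. The private MS of BS $k$ also carries the label $k$, and the
common MSs form a finite nonempty set $\mathcal U^c$. Every MS has $N_r$ antennas.
In a block of $T$ symbols, BS $k$ sends a private code matrix $\mathbf S^p_k$ of
rate $R^p_k$ from $N^p_t$ antennas and the common code matrix $\mathbf S^c$ of rate
$R^c$ from $N^c_t$ other antennas. It gives the fraction $x_k\in[0,1]$ of its power
$P_k$ to the private code.\footnote{In the notation of \cite{YZL},
$x_k=\theta^p_k=1-\theta^c_k$.} MS $i$ observes
\begin{equation}\label{eq:signal}
\mathbf Y_i=\sum_{l=1}^K\sqrt{P_lL_{il}}\left(\sqrt{\frac{x_l}{N^p_t}}\,
\mathbf H_{il,1}\mathbf S^p_l+\sqrt{\frac{1-x_l}{N^c_t}}\,
\mathbf H_{il,2}\mathbf S^c\right)+\mathbf Z_i .
\end{equation}
The fading and noise matrices are independent of each other and of the code
matrices, and have i.i.d.\ $\mathcal{CN}(0,1)$ entries. The path gains satisfy
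$L_{il}\ge0$, with $L_{kk}>0$ for all $k$ and $L_{jl}>0$ for $j\in\mathcal U^c$.

A common MS decodes $\mathbf S^c$ and treats all private codes as noise. A private
MS does the same, cancels $\mathbf S^c$, and then decodes its own code in the
presence of the other private codes. We assume throughout that $R^p_l=R^p_k$
whenever private MS $k$ has $L_{kl}>0$. The model of \cite{YZL} has $L_{kl}=0$ for
$l\ne k$, so it satisfies this assumption for all code rates.

\section{Problem Formulation}
\subsection{Long-term SINR of the Private/Common MS}
For private MS $k$, put $a_{kk}=0$ and
\[
a_{kl}=\frac{P_lL_{kl}}{P_kL_{kk}}\ \ (l\ne k),\qquad
\sigma_k=\frac1{P_kL_{kk}R^p_k},\qquad
\epsilon_k=\sum_l a_{kl},\qquad V_k=1+\sigma_k+\epsilon_k .
\]
Thus $1/\sigma_k$ and $1/\epsilon_k$ are its SNR and SIR at full power. Define
\begin{equation}\label{eq:sinr}
u_k(\bx)=\sigma_k+\sum_l a_{kl}x_l,\qquad
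\gamma_k(\bx)=\frac{x_k}{u_k(\bx)},\qquad
\gamma^c_k(\bx)=\frac{V_k}{x_k+u_k(\bx)}-1 .
\end{equation}
We call the ratio of the mean useful energy to the mean energy of interference plus
noise the \emph{long-term SINR}. At private MS $k$ it equals $\gamma_k$ for the
private code and $\rho_k\gamma^c_k$ for the common code, where
$\rho_k=R^c/R^p_k$. At common MS $j$ it equals
\[
\lambda_j(\bx)=\frac{R^c\sum_lP_lL_{jl}(1-x_l)}{1+\sum_lP_lL_{jl}R^p_lx_l}.
\]

\subsection{Throughput}
In \cite[Appendix A]{YZL}, the instantaneous SINR is the ratio of the useful energy
in a block to the energy of interference plus noise in that block. The throughput
of a decoding step is defined there as $\E\log(1+\mathrm{SINR})$. We keep this
definition and call it the \emph{exact throughput}.\footnote{It differs from the
log-determinant mutual information, which we do not study.}

\begin{Lem}[Exact Throughput]\label{lem:rate}
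Let $N^p_t=N^c_t=T\ge2$, and let each code matrix $\mathbf S$ of rate $R$ satisfy
$\mathbf S\mathbf S^H=RT\mathbf I_T$. Then a decoding step with long-term SINR
$\gamma$ has exact throughput
\begin{equation}\label{eq:phi}
\phi(\gamma)=\E\log(1+\gamma F),
\end{equation}
where the law of $F$ depends only on $N_rT$, and
\begin{equation}\label{eq:F}
F>0,\qquad F\text{ and }1/F\text{ have the same law},\qquad \E F\le2 .
\end{equation}
\end{Lem}
\begin{IEEEproof} See Appendix~\ref{app:rate}. \end{IEEEproof}

The lemma covers square orthogonal codes with unit-modulus symbols, such as the
pair of Alamouti codes used in \cite{YZL}. The approximate throughput
$\log(1+\gamma)$ of \cite{YZL}, for orthogonal codes of any shape, is
\eqref{eq:phi} with $F\equiv1$. From now on $\phi$ is a fixed function satisfying
\eqref{eq:phi} and \eqref{eq:F}, so both cases are treated together. It is a
continuously differentiable bijection of $[0,\infty)$ with $0<\phi'\le2$, and
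$\gamma\phi'(\gamma)\to1$ as $\gamma\to\infty$.

\subsection{Long-term Power Allocation Problem}
MS $i$ has a weight $w_i>0$, and common MS $j$ owns $D_j\ge1$ of the $D$ streams in
$\mathbf S^c$. The common code therefore has the weight
$w_0=\min_{j\in\mathcal U^c}w_jD_j/D$. Put
\[
f_k(\bx)=w_k\phi(\gamma_k(\bx)),\qquad h_k(\bx)=w_0\phi(\rho_k\gamma^c_k(\bx)).
\]
Every MS has to decode the common code, so the minimum weighted throughput and its
optimal value are
\begin{equation}\label{eq:opt}
\fC(\bx)=\min_{k,\ j\in\mathcal U^c}
\big\{f_k(\bx),\,h_k(\bx),\,w_0\phi(\lambda_j(\bx))\big\},\qquad
\fC^{\rm opt}=\max_{\bx\in[0,1]^K}\fC(\bx).
\end{equation}

\section{Distributive Long-term Power Allocation}
\subsection{Partial Cooperative Game}
In the game $\mathscr G$, BS $k$ selects $x_k\in[0,1]$ and receives
\begin{equation}\label{eq:payoff}
\fC_k(\bx)=\min\{f_k(\bx),h_k(\bx),g(\bx)\},\qquad
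g(\bx)=\min_{j\in\mathcal U^c}\omega_j\phi(\lambda_j(\bx)),
\end{equation}
where the $\omega_j$ are positive constants. The payoffs of \cite{YZL} have
$\omega_j=w_jD_j/D$. The function $g$ is decreasing in every $x_l$. The function
$h_k$ is decreasing in $x_k$ and nonincreasing in the other variables.

\begin{Def}[Nash Equilibrium]
A vector $\bx\in[0,1]^K$ is an NE if, for each $k$, the entry $x_k$ maximizes
$\fC_k$ when the other entries are held fixed. Only pure strategies are considered.
\end{Def}

Uniqueness is governed by the balance between the two decoding steps of a private
MS.

\begin{Def}[Critical SINR]\label{def:crit}
For a \emph{type} $(\beta,\rho)\in(0,\infty)^2$ and $\gamma\ge0$, let
\[
\psi(\gamma)=\frac1\rho\,\phi^{-1}\!\Big(\frac{\phi(\gamma)}\beta\Big),\qquad
z(\gamma)=\frac1{(1+\gamma)(1+\psi(\gamma))},\qquad m(\gamma)=\gamma z(\gamma).
\]
The critical SINR $\gamma^*$ is the least number such that $m$ is nonincreasing on
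$[\gamma^*,\infty)$, and $\kappa=1/z(\gamma^*)$. Cell $k$ has the type
$(\beta_k,\rho_k)$ with $\beta_k=w_0/w_k$. Its functions and constants are written
$\psi_k,z_k,m_k,\kappa_k$.
\end{Def}

\begin{Lem}[Critical Values]\label{lem:crit}
Every type has $0<\gamma^*<\infty$ and $\kappa>1$. For $\rho=1$ the following hold.
\begin{enumerate}
\item If $\phi(\gamma)=\log(1+\gamma)$, then $\gamma^*=\beta$ and
$\kappa=(1+\beta)^{1+1/\beta}$, which is increasing in $\beta$.
\item For every $\phi$, if $\beta=1$ then $\gamma^*=1$ and $\kappa=4$, and if
$\beta\le1$ then $\kappa\le4$.
\end{enumerate}
\end{Lem}
\begin{IEEEproof} See Appendix~\ref{app:crit}. \end{IEEEproof}

\begin{Def}[Network Class]
Fix $\sigma>0$, $\epsilon\ge0$ and a type $(\beta,\rho)$, with
$\psi,\gamma^*,\kappa$ as in Definition~\ref{def:crit}. The class
$\mathcal N(\sigma,\epsilon;\beta,\rho)$ consists of all networks, with any number
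of BSs and common MSs, in which every cell satisfies
\[
\sigma_k\le\sigma,\qquad\epsilon_k\le\epsilon,\qquad
\psi_k\ge\psi\ \text{pointwise},\qquad\kappa_k\le\kappa .
\]
\end{Def}

The last two requirements hold in particular for cells of type $(\beta,\rho)$. We
can now state the main result.

\begin{Thm}[Existence and Exact Uniqueness Region]\label{thm:unique}
\mbox{}
\begin{enumerate}
\item The game $\mathscr G$ has an NE.
\item The NE is unique if each private MS satisfies
\begin{equation}\label{eq:local}
\epsilon_k=0\qquad\text{or}\qquad\frac1{\sigma_k+\epsilon_k}\ge\kappa_k-1 .
\end{equation}
\item Every network in $\mathcal N(\sigma,\epsilon;\beta,\rho)$ has a unique NE if
and only if $\epsilon=0$ or
\begin{equation}\label{eq:region}
\kappa\sigma\le\min\big\{1+\sigma,\ (1-\gamma^*\epsilon)(1+\sigma+\epsilon)\big\}.
\end{equation}
\item Suppose that $\epsilon>0$ and \eqref{eq:region} fails, and let $N\ge1$. Then
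the class contains a network with $2N+3$ BSs and at least $2N+1$ NEs, in which all
cells have type $(\beta,\rho)$, all $P_k$ are equal, and there is one common MS.
With more BSs, the common MS can in addition have the same path gain from every BS.
\end{enumerate}
\end{Thm}
\begin{IEEEproof} See Appendix~\ref{app:unique}. \end{IEEEproof}

\begin{Cor}[Explicit Thresholds]\label{cor:explicit}
Let $\sigma,\epsilon>0$, and consider the networks with $R^p_k=R^c$,
$\sigma_k\le\sigma$ and $\epsilon_k\le\epsilon$ for all $k$.
\begin{enumerate}
\item All those with $\min_kw_k\ge w_0$ have a unique NE if and only if
\begin{equation}\label{eq:simple}
\sigma(3+\epsilon)\le1-\epsilon^2 .
\end{equation}
\item For the approximate throughput and any $\beta>0$, all those with
$\min_kw_k\ge w_0/\beta$ have a unique NE if and only if
$(1+\beta)^{1+1/\beta}\sigma\le
\min\{1+\sigma,(1-\beta\epsilon)(1+\sigma+\epsilon)\}$.
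\end{enumerate}
\end{Cor}
\begin{IEEEproof}
Take $\beta=1$ in part 1. The function $\psi$ grows when $\beta$ decreases, so
Lemma~\ref{lem:crit} places these networks in
$\mathcal N(\sigma,\epsilon;\beta,1)$. They include the networks of
Theorem~\ref{thm:unique}, part 4. It remains to substitute $\gamma^*$ and $\kappa$
into \eqref{eq:region}.
\end{IEEEproof}

\begin{Rem}[Relation to Earlier Work]
Part 2 of Theorem~\ref{thm:unique} contains \cite[Theorem 1]{YZL}. Its constant
cannot be lowered for any type: apply part 4 with $\sigma$ slightly above
$1/(\kappa-1)$ and $\epsilon$ small. The scheduler of \cite{YZL} admits a private
MS whose direct gain exceeds each cross gain by a fixed margin, and a common MS
whose gains are nearly equal. By part 4, no such margins ensure uniqueness once the
ICI is retained. A lower bound on the SNR is needed as well.
\end{Rem}

\subsection{Efficiency of the Equilibria}
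Call the payoffs \emph{matched} if $\omega_j=w_0$ for all $j$. In that case
$\fC=\min_k\fC_k$. The payoffs of \cite{YZL} are matched when the common MSs are
equally weighted, meaning that $w_jD_j$ does not depend on $j$. For other weights
the system can still choose $\omega_j=w_0$, which does not affect
Theorem~\ref{thm:unique}. Let
\[
\Gamma_k(t)=\phi^{-1}(t/w_k)
\]
be the SINR that private MS $k$ needs for the weighted throughput $t$.

\begin{Thm}[Stability and Optimality of NE]\label{thm:eff}
Let $\bx$ be any NE of $\mathscr G$.
\begin{enumerate}
\item For every $\by\in[0,1]^K$ other than $\bx$, some BS $k$ with $y_k\ne x_k$ has
$\fC_k(\by)<\fC_k(\bx)$. In particular, $\bx$ is Pareto optimal for the BSs.
\item If the payoffs are matched, then $\fC(\bx)\le\fC^{\rm opt}\le g(\bx)$.
Moreover, $\fC(\bx)=\fC^{\rm opt}$ if some BS with the smallest payoff has
$\epsilon_k=0$.
\item If the payoffs are matched, all $R^p_l$ are equal and all
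$\epsilon_l\le\epsilon$, then a BS $k$ with the smallest payoff satisfies
\begin{equation}\label{eq:loss}
\frac1{1+\Gamma_k(\fC(\bx))}-\frac1{1+\Gamma_k(\fC^{\rm opt})}\le\epsilon .
\end{equation}
For each $\epsilon>0$, the right side cannot be replaced by a number smaller than
$\epsilon/(1+\epsilon)$.
\end{enumerate}
\end{Thm}
\begin{IEEEproof} See Appendix~\ref{app:eff}. \end{IEEEproof}

\begin{Rem}
For the approximate throughput, \eqref{eq:loss} reads
$\exp(-\fC(\bx)/w_k)\le\exp(-\fC^{\rm opt}/w_k)+\epsilon$, for every $K$ and every
SNR. Equilibria that resist coalitions are also known to exist in bottleneck
congestion games \cite{Harks}. In $\mathscr G$ every NE has this property.
\end{Rem}

\subsection{Algorithm Description}
The function $z_k$ decreases from $1$ to $0$. For $0<u<V_k$ and $t\ge0$ we may
therefore define
\begin{align}
\eta_k(u)&=u\,z_k^{-1}(u/V_k)=V_k\,m_k\big(z_k^{-1}(u/V_k)\big),\label{eq:eta}\\
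B_k(\bx,t)&=\min\big\{1,\ \Gamma_k(t)u_k(\bx),\ \eta_k(u_k(\bx))\big\}.\label{eq:B}
\end{align}
The second term in \eqref{eq:B} is the power that gives $f_k=t$, and the third is
the power that gives $f_k=h_k$. We write $\bB=(B_1,\dots,B_K)$.
Algorithm~\ref{alg:main} runs a fixed-point iteration of the kind in
\cite{FM,Yates} inside the bisection of \cite{YZL}. The only measurements that BS
$k$ needs are $u_k$ and $V_k$ from its own private MS, and one number from each
common MS per bisection step.

\begin{algorithm}
\caption{Distributive Power Allocation under ICI}\label{alg:main}
\begin{itemize}
\item {\bf Step 1: Initialization.} Fix integers $n,J\ge1$. The common MSs report
their rates at $\bx=\mathbf0$. Set $t_-=0$ and $t_+=g(\mathbf0)$.
\item {\bf Step 2: Power Update.} Set $t=(t_-+t_+)/2$ and $\bx^0(t)=\mathbf0$. The
BSs perform $\bx^{i+1}(t)=\bB(\bx^i(t),t)$ for $i=0,\dots,n-1$.
\item {\bf Step 3: Rate Report.} The common MSs report their rates. If
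$g(\bx^n(t))\ge t$, set $t_-=t$. Otherwise set $t_+=t$.
\item {\bf Step 4: Termination.} After $J$ passes through Steps 2 and 3, output
$\hat t=t_-$ and $\hat\bx=\bx^n(t_-)$.
\end{itemize}
\end{algorithm}

\begin{Thm}[Convergence]\label{thm:alg}
Suppose that the network satisfies \eqref{eq:local} for all $k$, or belongs to a
class satisfying \eqref{eq:region}. Let $\bx^\star$ be its NE, let
$t^\star=g(\bx^\star)$, and let $c=\max_k\epsilon_k/(\sigma_k+\epsilon_k)<1$. Then
\begin{equation}\label{eq:conv}
t^\star-2^{-J}g(\mathbf0)\le\hat t\le g\big((1-c^n)\bx^\star\big).
\end{equation}
For a fixed network, $|\hat t-t^\star|=O(2^{-J}+c^n)$, and $\hat\bx\to\bx^\star$ as
$n,J\to\infty$.
\end{Thm}
\begin{IEEEproof} See Appendix~\ref{app:alg}. \end{IEEEproof}

\section{Numerical Examples}
The following table lists the least SNR $1/\sigma$ allowed by \eqref{eq:simple},
rounded to two decimals.
\begin{center}
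\begin{tabular}{c|cccccc}
$\epsilon$ & $\to0$ & $0.01$ & $0.1$ & $0.5$ & $0.9$ & $\ge1$\\\hline
SNR (dB) & $4.77$ & $4.79$ & $4.96$ & $6.69$ & $13.12$ & none
\end{tabular}
\end{center}
The simulations in \cite{YZL} use ten cells, a scheduling margin of $20$~dB, and
weights $1$ and $2$. Equal BS powers then give $\epsilon_k\le0.09$, and two common
MSs with equal numbers of streams give $w_0\le1$. With equal code rates, an SNR of
$5$~dB at the private MSs therefore guarantees a unique NE, with the ICI retained
and the exact throughput.

Multiple NEs already occur with four cells and an SIR of $10$~dB. Let all cells
have type $(1,1)$, with $\sigma_1=\sigma_2=\sigma_4=10^{-6}$, $\sigma_3=1.4$,
$a_{12}=a_{21}=a_{31}=0.1$, and no other ICI. Take one common MS with
$\omega=w_0$ and
\[
\lambda=\frac{1-\bar x}{10^{-6}+\bar x},\qquad
\bar x=10^{-4}(x_1+x_2)+0.1937x_3+0.8061x_4 .
\]
As in Appendix~\ref{app:unique}, the solutions of $\bx=\bB(\bx,t)$ with $x_1=x_2$
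form a continuous curve indexed by $\Gamma=\Gamma_k(t)$, and a point of this curve
is an NE when $\lambda=\Gamma$. Two of its points, both with $x_4=10^{-6}\Gamma$,
are shown below.
\begin{center}
\begin{tabular}{cccc}
$x_1=x_2$ & $x_3$ & $\Gamma$ (rounded) & $\lambda$ (rounded)\\\hline
$0.025025$ & $0.4699975$ & $9.996$ & $9.983$\\
$0.0625$ & $0.46875$ & $9.998$ & $10.011$
\end{tabular}
\end{center}
Since $\lambda>\Gamma$ at $\Gamma=0$ and $\lambda<\Gamma$ for large $\Gamma$, there
are at least three NEs. The example shows the mechanism behind
Theorem~\ref{thm:unique}, part 4. A slightly higher target makes cells 1 and 2
raise their private powers sharply. Cell 3, which has a low SNR, answers by moving
power to the common code. The rate of the common MS then rises by more than the
target did.

\section{Conclusion}
For interfering cells with equal private code rates, we have found the exact bounds
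on noise and ICI that guarantee a unique pure NE in the partial cooperative game,
and an algorithm that converges whenever these bounds hold. The criterion concerns
all networks that obey the bounds, so an individual network outside the region may
still have a unique NE. With matched payoffs, the NE is optimal when the private
MSs receive no ICI. With equal private code rates as well, its loss under ICI obeys
a bound that is tight to first order in $\epsilon$.

\appendices
\section{Proof of Lemma~\ref{lem:rate}}\label{app:rate}
Condition on the code matrices. Each $\mathbf S/\sqrt{RT}$ is unitary, so each
matrix $\mathbf H\mathbf S/\sqrt T$ in \eqref{eq:signal} has i.i.d.\
$\mathcal{CN}(0,R)$ entries. In any decoding step, the useful term and the
interference plus noise involve disjoint sets of fading matrices. They are
therefore independent $N_r\times T$ matrices with i.i.d.\ circular Gaussian
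entries, and the ratio of their variances is the long-term SINR $\gamma$. The ratio
of their energies has the law of $\gamma G/G'$, where $G$ and $G'$ are independent
Gamma variables of shape $N_rT$ and unit scale. The variable $F=G/G'$ has the same
law as $1/F$, and $\E F=N_rT/(N_rT-1)\le2$.

\section{Proof of Lemma~\ref{lem:crit}}\label{app:crit}
Write $\psi=\psi(\gamma)$. Differentiating $\beta\phi(\rho\psi)=\phi(\gamma)$ gives
\begin{equation}\label{eq:mprime}
\frac{\gamma m'(\gamma)}{m(\gamma)}=\frac1{1+\gamma}
-\frac\psi{1+\psi}\cdot\frac{\gamma\phi'(\gamma)}{\beta\,\rho\psi\,\phi'(\rho\psi)} .
\end{equation}
The right side tends to $-1/\beta$ as $\gamma\to\infty$, so $\gamma^*<\infty$. Since
$m(0)=0$ and $m>0$ elsewhere, we have $\gamma^*>0$ and hence $\kappa>1$.

Let $\rho=1$. For $\phi(\gamma)=\log(1+\gamma)$ we have
$m(\gamma)=\gamma(1+\gamma)^{-1-1/\beta}$, which increases up to $\gamma=\beta$ and
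decreases afterwards. The derivative of $(1+1/\beta)\log(1+\beta)$ is
$(\beta-\log(1+\beta))/\beta^2>0$. This proves part 1. For $\beta=1$ and any $\phi$
we have $m(\gamma)=\gamma/(1+\gamma)^2$, so $\gamma^*=1$ and $\kappa=4$.

Finally let $\beta\le1$, so that $\psi\ge\gamma$. To prove $\kappa\le4$, it suffices
to show that $m'(\gamma)\le0$ whenever
\begin{equation}\label{eq:four}
(1+\gamma)(1+\psi)\ge4 .
\end{equation}
Put $\chi(s)=(1+s)\phi'(s)$. By \eqref{eq:mprime}, $m'(\gamma)\le0$ is equivalent to
$\beta\chi(\psi)\le\gamma\chi(\gamma)$. Let $d=F+1/F-2$ and $Y_s=sd/(1+s)^2$. By
\eqref{eq:F}, $d\ge0$ and $\E d\le2$. Averaging \eqref{eq:phi} over $F$ and $1/F$
yields
\begin{equation}\label{eq:sym}
\phi(s)=\log(1+s)+\tfrac12\E\log(1+Y_s),\qquad
s\chi(s)=s+\frac{1-s}2\,\E\frac{Y_s}{1+Y_s}.
\end{equation}
Condition \eqref{eq:four} forces $\psi\ge1$, hence $\chi(\psi)\le1$. So it is enough
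to prove $\gamma\chi(\gamma)\ge\beta$. For $\gamma\ge1$ this follows from
$\gamma\chi(\gamma)\ge(1+\gamma)/2$.

For $\gamma<1$, put $\psi_0=(3-\gamma)/(1+\gamma)$, $\ell=\log(4/(1+\gamma))$ and
$Y=Y_\gamma$. Then $\psi\ge\psi_0$ by \eqref{eq:four}. Also
$1\le\psi_0\le1/\gamma$, so $Y_{\psi_0}\ge Y_{1/\gamma}=Y$. Thus
$\phi(\psi)\ge\ell+\frac12\E\log(1+Y)$, and \eqref{eq:sym} gives
\begin{equation}\label{eq:gap}
\gamma\chi(\gamma)\phi(\psi)-\phi(\gamma)\ge
H(\gamma)-\frac{1-\gamma}2\,\E\Big[\log(1+Y)-\frac{\ell Y}{1+Y}\Big],
\end{equation}
where $H(\gamma)=\gamma\log4-(1+\gamma)\log(1+\gamma)$. Since $H(0)=H(1)=0$ and
$H''\le-1/2$ on $[0,1]$, we have $H(\gamma)\ge\gamma(1-\gamma)/4$. The expression in
brackets vanishes at $Y=0$, and its derivative in $Y$ is
$(1+Y)^{-1}-\ell(1+Y)^{-2}\le1/(4\ell)$. Its expectation is therefore at most
\[
\frac{\E Y}{4\ell}\le\frac\gamma{2\ell(1+\gamma)^2}\le\frac\gamma2 .
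\]
The last step holds because $s^2\log(4/s)$ increases on $[1,2]$ from $\log4>1$.
Hence \eqref{eq:gap} is nonnegative, and
$\gamma\chi(\gamma)\ge\phi(\gamma)/\phi(\psi)=\beta$.

\section{Proof of Theorem~\ref{thm:unique}}\label{app:unique}
\subsection{Existence}
\begin{Lem}[Equilibrium Equations]\label{lem:ne}
A vector $\bx$ is an NE if and only if, for all $k$,
\begin{equation}\label{eq:br}
f_k(\bx)\le\min\{g(\bx),h_k(\bx)\},\quad\text{with equality if }x_k<1 .
\end{equation}
This is equivalent to $\bx=\bB(\bx,g(\bx))$. At an NE, $x_k>0$ and
$\fC_k(\bx)=f_k(\bx)$ for all $k$.
\end{Lem}
\begin{IEEEproof}
As a function of $x_k$, $f_k$ increases continuously from zero, while
$\min\{g,h_k\}$ decreases continuously from a positive value. The only best
response is their crossing point, or $1$ if they do not cross. This proves
\eqref{eq:br} and the last sentence. Next, $f_k\le t$ is equivalent to
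$x_k\le\Gamma_k(t)u_k$. By \eqref{eq:sinr},
\begin{equation}\label{eq:identity}
(1+\gamma_k)(1+\gamma^c_k)=V_k/u_k ,
\end{equation}
and therefore
\begin{equation}\label{eq:balance}
f_k\le h_k\iff\psi_k(\gamma_k)\le\gamma^c_k\iff u_k/V_k\le z_k(\gamma_k)
\iff x_k\le\eta_k(u_k).
\end{equation}
All these equivalences also hold with equalities. So \eqref{eq:br} says that $x_k$
is at most each of the three terms in \eqref{eq:B}, with $t=g(\bx)$, and equal to
one of them.
\end{IEEEproof}

The map $\bx\mapsto\bB(\bx,g(\bx))$ sends $[0,1]^K$ continuously into itself.
Brouwer's fixed-point theorem now proves part 1.

\subsection{Uniqueness}
Call a cube $\mathcal B=[0,X_0]^K$ with $0<X_0\le1$ \emph{regular} if
\begin{itemize}
\item[(i)] it contains every NE and is mapped into itself by $\bB(\cdot,t)$ for all
$t\ge0$, and
\item[(ii)] $\kappa_ku_k(\bx)\le V_k$ for all $\bx\in\mathcal B$ and all $k$ with
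$\epsilon_k>0$.
\end{itemize}
The next lemma is a quantitative form of the argument of Yates \cite{Yates}. Recall
that $c=\max_k\epsilon_k/(\sigma_k+\epsilon_k)<1$.

\begin{Lem}[Comparison]\label{lem:comp}
Let $\bx,\by$ lie in a regular cube, and let $t'\ge t\ge0$ and $0\le\mu\le1$. Then
\begin{equation}\label{eq:comp}
\by\ge(1-\mu)\bx\quad\Longrightarrow\quad\bB(\by,t')\ge(1-c\mu)\bB(\bx,t).
\end{equation}
In particular, $\bx=\bB(\bx,t)$ and $\by=\bB(\by,t')$ imply $\by\ge\bx$.
\end{Lem}
\begin{IEEEproof}
Since $\bB$ is nondecreasing in $t$, we may take $t'=t$ in \eqref{eq:comp}. If
$\epsilon_k=0$, then $B_k$ does not depend on $\bx$. Otherwise put $u=u_k(\bx)$ and
$u'=u_k(\by)$. Then
\[
u'\ge u-\mu(u-\sigma_k)\ge(1-c\mu)u .
\]
By \eqref{eq:eta}, $\eta_k$ is nondecreasing on $(0,V_k/\kappa_k]$, and this
interval contains $u$ and $u'$ by (ii). So $u'\ge u$ gives
$B_k(\by,t)\ge B_k(\bx,t)$. Also, each term of \eqref{eq:B} divided by $u_k$ is
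nonincreasing in $u_k$. So $u'<u$ gives $B_k(\by,t)\ge(u'/u)B_k(\bx,t)$. This proves
\eqref{eq:comp}. For two fixed points, start from $\mu=1$ and iterate to obtain
$\by\ge(1-c^n)\bx$ for all $n\ge1$.
\end{IEEEproof}

If a regular cube exists, the NE is unique. Indeed, let $\bx$ and $\by$ be NEs with
$g(\by)\ge g(\bx)$. Lemmas~\ref{lem:ne} and~\ref{lem:comp} give $\by\ge\bx$. As $g$
is decreasing in every variable, $\by=\bx$.

Under \eqref{eq:local} the cube $[0,1]^K$ is regular, since
$\kappa_ku_k\le\kappa_k(\sigma_k+\epsilon_k)\le V_k$ whenever $\epsilon_k>0$. This
proves part 2, and also part 3 for $\epsilon=0$.

Now assume \eqref{eq:region} and take a network in the class. Put
$V=1+\sigma+\epsilon$ and $X=Vm(\gamma^*)=V\gamma^*/\kappa$. The second bound in
\eqref{eq:region} can be written in the two equivalent forms
\begin{equation}\label{eq:X}
\kappa(\sigma+\epsilon X)\le V,\qquad\gamma^*(\sigma+\epsilon X)\le X .
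\end{equation}
We claim that the cube with $X_0=\min\{1,X\}$ is regular.

Let $\bx\in[0,1]^K$ have largest entry $M$, and put
$\zeta=z_k^{-1}(u_k(\bx)/V_k)$. If $\zeta\ge\gamma^*$, then $\psi_k\ge\psi$ gives
$\eta_k(u_k)=V_km_k(\zeta)\le Vm(\zeta)\le X$. If $\zeta<\gamma^*$, then
$\eta_k(u_k)=\zeta u_k\le\gamma^*(\sigma+\epsilon M)$. Hence
\[
B_k(\bx,t)\le\max\{X,\ \gamma^*(\sigma+\epsilon M)\}.
\]
By \eqref{eq:X}, the right side equals $X$ when $M\le X$ and is smaller than $M$
when $M>X$. This proves (i).

The function $1+\sigma'+\epsilon'-\kappa(\sigma'+\epsilon'X)$ is affine in
$(\sigma',\epsilon')$ and decreasing in $\sigma'$. It is nonnegative at
$(\sigma,0)$ by the first bound in \eqref{eq:region}, and at $(\sigma,\epsilon)$ by
\eqref{eq:X}. So it is nonnegative at $(\sigma_k,\epsilon_k)$. On the cube we obtain
$\kappa_ku_k\le\kappa(\sigma_k+\epsilon_kX)\le V_k$, which is (ii). The sufficiency
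in part 3 follows.

\subsection{Multiplicity}
We prove part 4, which implies the necessity in part 3. All cells have the same
weight $w$, the same private code rate $R^p$ and the type $(\beta,\rho)$. Put
\[
p(\gamma)=\frac1{1+\psi(\gamma)}=(1+\gamma)z(\gamma),
\]
which decreases from $1$ to $0$. We use the target SINR $\Gamma=\phi^{-1}(t/w)$ in
place of $t$. The construction uses the classical fact that the powers needed by
two interfering links blow up as the target approaches their SIR (see, e.g.,
\cite{FM}). At high SNR such a pair acts as a switch.

\emph{Step 1: Symmetric pairs.} Suppose that two cells hear each other with gain
$a\ge0$, have the same value $V_k=V$, and receive the same amount $e>0$ of noise and
outside interference, where $e+a\le V-1$. A common power $s$ solves their equations
$x_k=B_k$ if and only if
\begin{equation}\label{eq:pair}
\frac s{e+as}=\min\Big\{\frac1{e+as},\ \Gamma,\ z^{-1}\Big(\frac{e+as}V\Big)\Big\}.
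\end{equation}
The left side is increasing in $s$ and the right side is nonincreasing. Their
difference is nonpositive at $s=0$ and nonnegative at $s=1$. So there is exactly
one solution in $[0,1]$. By uniqueness and compactness, it is continuous in
$(e,\Gamma)$.

\emph{Step 2: A pair at the critical SINR.} Since \eqref{eq:region} fails, there is
$a$ with
\[
0\le a<\min\{\epsilon,1/\gamma^*\},\qquad
\kappa\sigma>(1-\gamma^*a)(1+\sigma+a).
\]
Indeed, take $a=0$ if $\kappa\sigma>1+\sigma$, and otherwise take $a$ close to
$\min\{\epsilon,1/\gamma^*\}$. Choose $\delta>0$ so small that
\[
a+\delta\le\epsilon,\qquad\delta<1-p(\gamma^*),\qquad
\kappa\sigma>(1-\gamma^*a)(1+\sigma+a+\delta).
\]
By continuity there is $\sigma'\in(0,\sigma)$ with $\kappa\sigma'=(1-\gamma^*a)V$,
where from now on $V=1+\sigma'+a+\delta$. For $0<\zeta\le\gamma^*$ define
\[
e(\zeta)=Vz(\zeta)(1-a\zeta),\qquad y(\zeta)=Vm(\zeta).
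\]
The function $e$ is decreasing, $e(\gamma^*)=\sigma'$, and
\begin{equation}\label{eq:ey}
e(\zeta)+ay(\zeta)=Vz(\zeta).
\end{equation}
Adding $y(\gamma^*)$ to \eqref{eq:ey} at $\zeta=\gamma^*$ and subtracting the result
from $V$ gives
\[
(1+a)(1-y(\gamma^*))+\delta=V(1-p(\gamma^*))>\delta .
\]
Hence $y(\gamma^*)<1$.

\emph{Step 3: Choice of levels.} Fix a rational number $b$ with
$0<b<p(\max\{\gamma^*,1/\epsilon\})$. Let $0<\tau<\gamma^*$. By the minimality of
$\gamma^*$, the interval $[\gamma^*-\tau,\gamma^*]$ contains points
$\zeta_0>\zeta_N$ with $m(\zeta_0)>m(\zeta_N)$. Repeated use of the intermediate
value theorem supplies $\zeta_0>\zeta_1>\dots>\zeta_N$ with
$m(\zeta_0)>m(\zeta_1)>\dots>m(\zeta_N)$. Writing $y_i=y(\zeta_i)$ and
$e_i=e(\zeta_i)$, we have
\[
y_0>\dots>y_N>0,\qquad\sigma'\le e_0<\dots<e_N .
\]
For $1\le i\le N$ put
\[
s_i=\frac{b(y_{i-1}+y_i)}2,\qquad\delta_i=\frac{e_i-e_{i-1}}{s_i},
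\qquad\text{and let}\quad
\delta_0=\delta-(e_0-\sigma')-\sum_{i=1}^N\delta_i .
\]
As $\tau\to0$ we have $e_i\to\sigma'$, $y_i\to y(\gamma^*)\in(0,1)$ and
$\delta_0\to\delta$. Fix $\tau$ so small that $e_0\le\sigma$, $y_0<1$ and
$\delta_0>0$. Then $s_i<b$, so the numbers $\Lambda_i=p^{-1}(s_i)$ satisfy
\begin{equation}\label{eq:levels}
\max\{\gamma^*,1/\epsilon\}<\Lambda_1<\dots<\Lambda_N,\qquad
by_i<p(\Lambda_i)<by_{i-1}.
\end{equation}

\emph{Step 4: The network.} Let $\nu\in(0,\sigma)$ be small. There are three kinds
of cells, and all cross gains not listed are zero.
\begin{itemize}
\item A \emph{quiet cell} has $\sigma_k=\nu$.
\item For $i=1,\dots,N$, the two cells of \emph{switch pair} $i$ have
$\sigma_k=\nu$ and hear each other with gain $1/\Lambda_i<\epsilon$.
\item The two cells of a \emph{weak pair} have $\sigma_k=e_0$ and hear each other
with gain $a$. Each also hears one cell of switch pair $i$ with gain $\delta_i$, for
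every $i$, and one quiet cell with gain $\delta_0$. These cells have $V_k=V$ and
$\epsilon_k\le a+\delta\le\epsilon$.
\end{itemize}
There is one common MS, with $\omega=w_0=\beta w$ and
\begin{equation}\label{eq:common}
\lambda(\bx)=\rho\,\frac{1-\bar x}{\nu+\bar x},\qquad
\bar x=\sum_lb_lx_l,\qquad b_l>0,\quad\sum_lb_l=1 .
\end{equation}
Each switch cell has $b_l=\nu$. The weak cells divide the total $b$ equally, and the
quiet cells divide the remainder equally. These data are realized by $P_l=1$,
$L_{kk}=1/(\sigma_kR^p)$, $L_{kl}=a_{kl}L_{kk}$ for $l\ne k$, and
$L_{jl}=b_l/(\nu R^p)$. The network belongs to the class.

One weak pair and one quiet cell give $K=2N+3$. Alternatively, take $K$ large with
$bK/2$ an integer, set $\nu=1/K$, and use $bK/2$ weak pairs and $(1-b)K-2N$ quiet
cells. Then all $b_l$ equal $1/K$. The rest of the proof applies to both versions.

\emph{Step 5: A curve of fixed points.} For $\Gamma\ge0$, solve the equations
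$x_k=B_k$ first for the quiet cells, then for the switch pairs, and then for the
weak pairs, using Step 1 for the pairs. This gives a continuous curve $\bx(\Gamma)$
with $\bx(0)=\mathbf0$. By Lemma~\ref{lem:ne} and \eqref{eq:common}, $\bx(\Gamma)$
is an NE whenever $g(\bx(\Gamma))=w\phi(\Gamma)$, that is, whenever
\[
\Phi_\nu(\Gamma):=p(\Gamma)-\frac{\nu+\bar x(\Gamma)}{1+\nu}=0 .
\]
Different zeros give different values of $g$, and hence different NEs.

Put $\Lambda_0=\gamma^*$ and $\Lambda_{N+1}=\infty$. Fix
$\Gamma\in(\Lambda_i,\Lambda_{i+1})$ with $0\le i\le N$, and let $\nu\to0$.
\begin{itemize}
\item A quiet cell has power at most $\Gamma\nu\to0$.
\item Switch pair $r>i$ has power $s\le\Gamma(\nu+s/\Lambda_r)$. Since
$\Gamma<\Lambda_r$, we get $s\to0$.
\item Switch pair $r\le i$ has SINR $\gamma=s/(\nu+s/\Lambda_r)<\Lambda_r<\Gamma$.
Also $s<1$, since $s=1$ would give $\gamma^c_k=0$, contrary to \eqref{eq:balance}.
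So the third term in \eqref{eq:pair} is active, which means that
\[
\nu+(1+1/\Lambda_r)s=(1+\nu+1/\Lambda_r)\,p(\gamma).
\]
As $p(\gamma)>p(\Lambda_r)>0$, the power $s$ stays away from zero. Hence
$\gamma\to\Lambda_r$ and $s\to p(\Lambda_r)=s_r$.
\item The noise and outside interference of a weak pair therefore tend to
$e_0+\sum_{r=1}^i\delta_rs_r=e_i$. For $e=e_i$, the solution of \eqref{eq:pair} is
$y_i$, by \eqref{eq:ey} and because $y_i<1$ and $\zeta_i<\Gamma$. So the power of a
weak cell tends to $y_i$.
\end{itemize}
The switch cells contribute at most $2N\nu$ to $\bar x$. We conclude that
\begin{equation}\label{eq:limit}
\Phi_\nu(\Gamma)\to p(\Gamma)-by_i\qquad(\Lambda_i<\Gamma<\Lambda_{i+1}).
\end{equation}

\emph{Step 6: Counting zeros.} By \eqref{eq:levels} and the continuity of $p$, there
are points $\Lambda^-_i<\Lambda_i<\Lambda^+_i$ with
$\gamma^*<\Lambda^-_1<\Lambda^+_1<\dots<\Lambda^-_N<\Lambda^+_N$ and
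\[
p(\Lambda^-_i)<by_{i-1},\qquad p(\Lambda^+_i)>by_i .
\]
By \eqref{eq:limit}, for small $\nu$ we have
$\Phi_\nu(\Lambda^-_i)<0<\Phi_\nu(\Lambda^+_i)$ for all $i$. In addition
$\Phi_\nu(0)>0$, and $\Phi_\nu(\Gamma)\le p(\Gamma)-\nu/(1+\nu)<0$ for large
$\Gamma$. The continuous function $\Phi_\nu$ thus has at least $2N+1$ zeros, which
proves part 4.

\section{Proof of Theorem~\ref{thm:eff}}\label{app:eff}
\subsection{Stability and Optimality}
Let $\by\ne\bx$, and let $k$ attain $\mu=\min_ly_l/x_l$. If $\mu<1$, then
$y_k=\mu x_k$ and $u_k(\by)>\mu u_k(\bx)$, because $\sigma_k>0$. Hence
$\fC_k(\by)\le f_k(\by)<f_k(\bx)=\fC_k(\bx)$. If $\mu\ge1$, then $\by\ge\bx$, and we
choose instead an index $k$ with $y_k>x_k$. Then $x_k<1$, and \eqref{eq:br} gives
\[
\fC_k(\by)\le\min\{g(\by),h_k(\by)\}<\min\{g(\bx),h_k(\bx)\}=\fC_k(\bx).
\]
This proves part 1.

For matched payoffs, part 1 gives
$\fC^{\rm opt}\le\max_l\fC_l(\bx)\le g(\bx)$. Suppose that $\fC(\bx)<\fC^{\rm opt}$,
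and let BS $k$ have the smallest payoff. Then $f_k(\bx)<g(\bx)$, so by \eqref{eq:br}
\begin{equation}\label{eq:cases}
x_k=1\qquad\text{or}\qquad h_k(\bx)=f_k(\bx)=\fC(\bx).
\end{equation}
If $\epsilon_k=0$, then $\min\{f_k,h_k\}$ depends only on the $k$th variable, and
\eqref{eq:cases} says that $x_k$ maximizes it. This gives
$\fC^{\rm opt}\le\fC(\bx)$, a contradiction. Part 2 follows.

\subsection{Loss Bound}
To prove \eqref{eq:loss} we may assume $\fC(\bx)<\fC^{\rm opt}$, so that
\eqref{eq:cases} holds. Write $\gamma=\Gamma_k(\fC(\bx))=\gamma_k(\bx)$ and
$\hat\gamma=\Gamma_k(\fC^{\rm opt})$, and let $\by$ attain $\fC^{\rm opt}$. If
$x_k=1$, then $\hat\gamma\le\gamma_k(\by)\le1/\sigma_k$ gives
\[
\frac1{1+\gamma}=\frac{u_k(\bx)}{1+u_k(\bx)}\le\frac{\sigma_k}{1+\sigma_k}+\epsilon
\le\frac1{1+\hat\gamma}+\epsilon .
\]
Otherwise put $q=1/(1+\gamma^c_k(\bx))$. For every $l$ we have
$h_l(\bx)\ge h_k(\bx)$ and $\rho_l=\rho_k$. Hence
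\[
\frac1q\le1+\gamma^c_l(\bx)\le\frac{1+\epsilon+\sigma_l}{x_l+\sigma_l}
\le\frac{1+\epsilon}{x_l},
\]
that is, $x_l\le(1+\epsilon)q$. By \eqref{eq:identity},
$u_k(\bx)/V_k=q/(1+\gamma)$. Since $\gamma_k(\by)\ge\hat\gamma$ and
$h_k(\by)\ge h_k(\bx)$, the same identity gives
$\sigma_k/V_k\le u_k(\by)/V_k\le q/(1+\hat\gamma)$. Therefore
\[
\frac q{1+\gamma}-\frac q{1+\hat\gamma}\le\frac{\sum_la_{kl}x_l}{V_k}
\le\frac{\epsilon_k}{1+\epsilon_k}(1+\epsilon)q\le\epsilon q ,
\]
which is \eqref{eq:loss}.

\subsection{Tightness}
Fix $0<a<\epsilon$ and an integer $r\ge1$. Take $K$ cells of type $(1,1)$ with
$\sigma_k=\nu=1/K$, and one common MS as in \eqref{eq:common} with $\omega=w_0$ and
all $b_l=1/K$. Two cells hear each other with gain $a$. Another $r$ cells form a
chain. The first of them hears both cells of the pair with gain $\epsilon/2$, and
each later one hears its predecessor with gain $\epsilon$. The remaining cells
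receive no ICI. Let $K\to\infty$.

Any private SINR below $1/a$ can be given to all cells with powers $O(\nu)$, and
then all SINRs of the common code tend to infinity. Hence
$\liminf\hat\gamma\ge1/a$.

For large $K$, every NE has $\lambda\ge1/a$. Otherwise the cells without ICI would
have $x_l\le\nu/a$, so $\bar x\le\nu/a+(r+2)/K$, and $\lambda$ would tend to
infinity. Let $s$ be the larger power in the pair, and let $l$ be the cell of the
pair with the smaller power (either cell in case of a tie). Then
$\gamma_l<1/a\le\lambda$. By \eqref{eq:br}, either $x_l=s=1$ or
$\gamma^c_l=\gamma_l<1/a$. In the second case
\[
\nu+(1+a)s\ge x_l+u_l=\frac{V_l}{1+\gamma^c_l}\ge a .
\]
In both cases $s\ge a/(2+2a)$ for large $K$. The product of the private SINRs along
the chain telescopes and is at most $2\epsilon^{-r}/s$. So the smallest private SINR
satisfies $\gamma\le\epsilon^{-1}(4+4/a)^{1/r}$. Letting $K\to\infty$, then
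$r\to\infty$, and then $a\to0$ shows that the supremum of the left side of
\eqref{eq:loss} is at least $\epsilon/(1+\epsilon)$.

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
By Appendix~\ref{app:unique} there is a regular cube. It contains all iterates and
the point $\bx^\star=\bB(\bx^\star,t^\star)$. Induction with \eqref{eq:comp} gives
\[
\bx^n(t)\le\bx^\star\quad(t\le t^\star),\qquad
\bx^n(t)\ge(1-c^n)\bx^\star\quad(t\ge t^\star).
\]
By the first inequality, every $t\le t^\star$ passes the test in Step 3. So
$t_+\ge t^\star$ at all times, which gives the lower bound in \eqref{eq:conv}. The
output always satisfies $\hat t\le g(\hat\bx)$. If $\hat t\ge t^\star$, the second
inequality now gives the upper bound. If $\hat t<t^\star$, that bound follows from
the monotonicity of $g$. Since $g$ is Lipschitz on $[0,1]^K$, we obtain
$|\hat t-t^\star|=O(2^{-J}+c^n)$.

Finally, apply \eqref{eq:comp} repeatedly to $\bx^1\ge\bx^0$ with $\mu=0$, and to
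$\bx^0\ge0\cdot\bx^1$ with $\mu=1$. This gives
$(1-c^n)\bx^{n+1}(t)\le\bx^n(t)\le\bx^{n+1}(t)$, so
$\|\hat\bx-\bB(\hat\bx,\hat t)\|_\infty\le c^n$. As $n,J\to\infty$, every limit
point of $\hat\bx$ is therefore a fixed point of $\bB(\cdot,t^\star)$ in the regular
cube. By Lemma~\ref{lem:comp}, the only such point is $\bx^\star$.

\end{document}
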